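# Additive-Time Retrieval of the Approximate Top k for Inference in Log-linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear inference in log-linear models depends on retrieving the approximate top $k$ of $n$ states in time about $k+n^\rho$, where $\rho$ is the exponent of locality-sensitive hashing. Standard hashing misses this bound because it returns the same states many times. We give a data structure that meets it up to a factor $n^\eta$, for any $\eta>0$. For Euclidean search with any approximation factor $c>1$, our exponent is below the classical hashing exponent $1/c^2$. For $c\ge3$ it is $1/(2c^2-1)$, the optimal hashing exponent for finding a single neighbor. We also prove a lower bound. At approximation $1+\epsilon$, data-independent list structures of at most quadratic size need exponent $1-O(\epsilon^2)$, whereas ours is $1-\Omega(\epsilon)$.

## 1 INTRODUCTION

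Sampling from a log-linear model by computing every score takes time linear in the number $n$ of states. Mussmann, Levy and Ermon (2017) showed that it is enough to retrieve an approximate top $k$ and inspect a few random states outside it. They give the cost of retrieval by locality-sensitive hashing (LSH) as $O(k+n^\rho\,\mathrm{polylog}\,n)$. The additive form matters, since their $k$ is of order $\sqrt n$ or larger.

Their argument for this cost counts the distinct elements in the hash buckets, but not how often each occurs. Suppose $k/2$ vectors nearly coincide with the query and the $k$-th score is much lower. The index tuned to the $k$-th score has about $n^\rho$ tables, and each returns those same $k/2$ vectors. Reading the buckets then costs $\Omega(kn^\rho)$.

The difficulty is known in range reporting. Ahle, Aumüller and Pagh (2017) report $t$ points in time $O(t(n/t)^\rho)$ and name $O(n^\rho+t)$ as the best one can hope for from LSH. Aumüller et al. (2018) note that structures of near-linear size avoid repetitions, and raise the possibility that more space gives a better exponent.

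This paper determines when the additive bound can be reached, through the following results.

- For every approximation factor $c>1$, we enumerate near neighbors in additive time with exponent
$$\rho^\star(c)=\frac{3c^2-1}{4c^4-3c^2+1}<\frac1{c^2}.$$
- For $c\ge3$ we lower the exponent to $1/(2c^2-1)$.
- For inner products of unit vectors, we return an approximate top $k$ with gap $\Delta$ in time $O(d(n^{1-\Delta/2}+kn^\eta))$ and subquadratic space.
- We show that data-independent list structures of size at most $n^2$ need time $\Omega(\sqrt{nk}\,n^{-O(\Delta^2)})$. For small gaps they cannot match our bound.

Table 1 compares the exponents.

| | Exponent | $c=1.05$ | $c=\sqrt2$ | $c=2$ | $c=3$ |
|---|---|---|---|---|---|
| Near-linear space, no repetitions | $(2c^2-1)/c^4$ | 0.991 | 0.750 | 0.438 | 0.210 |
| Classical LSH, not additive | $1/c^2$ | 0.907 | 0.500 | 0.250 | 0.111 |
| **This paper, additive** | | **0.903** | **0.455** | **0.208** | **0.059** |
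| One neighbor only | $1/(2c^2-1)$ | 0.830 | 0.333 | 0.143 | 0.059 |

*Table 1: Query exponents in Euclidean space. The earlier rows are from Andoni et al. (2017), Andoni and Indyk (2006), and Andoni and Razenshteyn (2015), in that order.*

## 2 BACKGROUND

### 2.1 RETRIEVAL PROBLEMS

A log-linear model has $\Pr(i)\propto e^{\theta\cdot\phi_i}$. Suppose $\|\theta\|\le M_1$ and $\|\phi_i\|\le M_2$, and put $\beta=M_1M_2$. After rescaling and adding two coordinates, $\theta\cdot\phi_i=\beta\langle q,x_i\rangle$ for unit vectors $q$ and $x_i$ (Neyshabur and Srebro, 2015). Write $P\subset\mathbb R^d$ for the $n$ data points.

**Definition 2.1 (Mussmann et al., 2017).** A set $S\subseteq P$ of size $k$ is an *approximate top $k$ with gap $\Delta$* if
$$\max_{x\notin S}\langle q,x\rangle-\min_{x\in S}\langle q,x\rangle<\Delta .$$

We solve a more general Euclidean problem, in which the points need not be unit vectors.

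**Definition 2.2.** Given a query $q$, a *$(c,r)$-enumerator* outputs distinct points of $P\cap\mathrm{Ball}(q,cr)$ one at a time. It *fails* if it halts without having output all of $P\cap\mathrm{Ball}(q,r)$.

An exponent $\rho$ is *attainable for $c$* if, for every $r,\eta>0$, there is a randomized enumerator with these properties:

1. Preprocessing takes polynomial time, and the space is $O(dn^{1+\rho+\eta})$.
2. Each fixed query fails with probability $\exp(-n^{\Omega(1)})$.
3. For every $j\ge1$, the expected time until it makes its $j$-th output or halts is $O(dn^\eta(n^\rho+j))$.

Constants may depend on $c$ and $\eta$. We use the real RAM model with Gaussian random numbers.

Such an enumerator solves range reporting in time $O(dn^\eta(n^\rho+t))$, where $t=|P\cap\mathrm{Ball}(q,cr)|$. Its first output solves approximate near neighbor search.

### 2.2 SPHERICAL HASHING

We use the hash of Andoni et al. (2014). Given a strength $\mu\ge1$, draw $\lceil e^\mu\rceil$ standard Gaussian vectors $g_i$. For a unit vector $u$, let $H(u)$ be the first $i$ with $\langle g_i,u\rangle\ge\sqrt{2\mu}$, or $\bot$ if there is none. Put $\psi(z)=(1-z)/(1+z)$.

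**Lemma 2.1.** *For unit vectors with $\langle u,v\rangle=z$,*
$$\Pr[H(u)=H(v)\ne\bot]\le2e^{-\mu\psi(z)}.$$
*If $z\ge0$, this probability is at least $e^{-\mu\psi(z)-O(\sqrt\mu)}$.*

### 2.3 REMOVING DENSE CAPS

The next lemma is a form of the decomposition of Andoni and Razenshteyn (2015).

**Lemma 2.2.** *Let $0<\gamma,\tau<1\le B$. Let $A\subseteq\mathrm{Ball}(o,R)$ have at most $n$ points, with $R\le B$. In polynomial time, $A$ can be partitioned into a* core $A^\circ$ *and at most $2+B^2\ln n/(\gamma^2\tau)$* pieces *such that:*

1. *Each piece lies in a ball of squared radius $R^2-\gamma^4/B^2$.*
2. *Every $x\in A^\circ$ has $\|x-o\|\ge R-\gamma$.*
3. *For every unit vector $e$, at most $\tau|A^\circ|$ core points have $|\langle x-o,e\rangle|>2\gamma$.*

Both lemmas are proved in the appendix for completeness.

## 3 METHOD

**Theorem 3.1.** *For every $c>1$, the exponent $\rho^\star(c)$ is attainable.*

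The inequality $\rho^\star(c)<1/c^2$ is equivalent to $(c^2-1)^2>0$.

### 3.1 ATTRACTING AND REPELLING

We begin with the idea. Scale so that $r=1$, and suppose we seek a point at distance exactly 1. Relative to that point, a hashing step multiplies the weight of a point at squared distance $s$ by at most about $e^{\ell(1-s)}$, where $\ell$ is a step size. This thins out far points, but it also causes closer points to be repeated. We call such a step *attracting*. Hashing the query's antipode reverses the sign of the exponent, and we call that step *repelling*.

On their own, the two effects cancel. By Lemma 2.2, however, almost all points of a core are at nearly the same distance from the query, so we can choose a direction for each core separately. If its points are too far, we attract. If they are closer than the point we seek, we repel until the earlier attraction is undone.

In both cases the total weight of the core does not grow, and attraction shrinks it at a fixed rate. So there are few attracting steps, and at most as many repelling steps.

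### 3.2 THE DATA STRUCTURE

Fix $\eta\in(0,1)$ and a constant $0<\sigma\le\min\{1/2,\eta(c^2-1)/2\}$. We allow outputs up to squared distance $c^2+\sigma$. This suffices, because $\rho^\star$ is continuous and we may start from a slightly smaller $c$. Set
$$\rho=\rho^\star(c),\qquad B=96/\eta,\qquad \ell=\sqrt{\ln n},\qquad \tau=e^{-4(B+2)^2\ell}.$$
The constant $\gamma>0$ is chosen last and is sufficiently small. Constants in $O(\gamma)$ and $O(\gamma\ell)$ depend only on $c,\eta,\sigma$. We take $n$ large in terms of all constants.

Append a zero coordinate to every data point. We search separately with each *shell query* $(q,\sqrt{i\gamma})$, for $0\le i\le1/\gamma$. When analyzing one shell query we call it $q$ and write $s_x=\|x-q\|^2$. A *target* is a point with $s_x\in[1-\gamma,1]$. Every point within distance 1 of the original query is a target of some shell query.

A node of our tree holds a set $A\subseteq\mathrm{Ball}(o,R)$ and three counters. The counter $h$ is the number of attracting steps minus the number of repelling steps. The *cost* $C$ tracks the negative log-probability that a target has stayed with the query. The *gain* $G$ tracks how much the other points have been thinned out relative to a target.

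At a node, the query's *label* is $U=\gamma\lceil\|q-o\|/\gamma\rceil$. The label is *feasible* if
$$|R-U|\le1+\gamma\qquad\text{and}\qquad R+U\ge1-\gamma .$$
By the triangle inequality, it is feasible whenever the core contains a target. There are only constantly many feasible labels, so we can prepare for all of them.

> **Algorithm 1: Build$(A,o,R,h,C,G)$**
>
> 1. If $G\ge(1-\rho)\ln n$, store $A$ as a *terminal list* and return.
> 2. Apply Lemma 2.2. Recurse on each nonempty piece, with its smaller ball and the same counters.
> 3. For each feasible label $U$, put $D=R^2+U^2$ and choose one action:
>    - If $D>c^2$, *attract*: set $\varepsilon=+1$.
>    - If $D<1-\sigma$ and $h>0$, *repel*: set $\varepsilon=-1$.
>    - Otherwise, store $A^\circ$ as a *core list* for this label.
> 4. For each attracting or repelling label, put
> $$z_0=\min\Big\{1,\frac{|D-1|}{2RU}\Big\},\qquad \mu=\ell RU(1+z_0)^2,\qquad C^+=\ell RU(1-z_0^2).$$
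> Put $G^+=\ell(D-1)(1+z_0)$ when attracting and $G^+=0$ when repelling.
> 5. For each such label, draw a fresh hash $H$ of strength $\mu$. Group $A^\circ$ by $H\big((x-o)/\|x-o\|\big)$ and discard the group $\bot$. Recurse on each nonempty group with the same ball and counters $(h+\varepsilon,\,C+C^+,\,G+G^+)$.

A *tree* begins with a coarse hash of Datar et al. (2004). Concatenate $\lceil3\ln n\rceil$ independent functions $\lfloor(\langle g,x\rangle+u)/w\rfloor$, where $w=B/3$, $g$ is standard Gaussian, and $u$ is uniform on $[0,w]$. Discard buckets of diameter more than $B$. On each remaining bucket run Algorithm 1, with any member as center, radius $B$, and zero counters.

The data structure consists of $m=\lceil n^{\rho+2\eta}\rceil$ independent trees.

> **Algorithm 2: Enumerate**
>
> For each shell query $q$ and each tree $i=1,\dots,m$:
>
> 1. Start at the query's coarse bucket, if it is present.
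> 2. At a nonterminal node, visit all children made from pieces. If the query's label is feasible and attracts or repels, also visit the child $H\big(\varepsilon(q-o)/\|q-o\|\big)$ for that label, if it is present.
> 3. The query *reaches* each terminal list it visits, and each core list stored for its label at a visited node. Read a reached list, in random order, if its cost satisfies $i\le n^\eta e^{C}$.
> 4. Output every new point read whose squared distance from the original query is at most $c^2+\sigma$.

### 3.3 RUNTIME

The first lemma explains the exponent.

**Lemma 3.1.** *At every node, $C\le\rho\ln n+O(\ell)$ and $\ell h\le\ln n/(c^2-1)$. Every path has at most $L=2\ell/(c^2-1)$ hashing steps.*

*Proof.* In a repelling step, $C^+\le\ell RU\le\ell D/2\le\ell/2$. So $C+\ell h/2$ does not increase.

In an attracting step, either $z_0=1$ or $2RU(1-z_0)=1-(R-U)^2\le1$. In both cases
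$$C^+\le\ell(1+z_0)/2. \tag{1}$$
Also $z_0\ge(D-1)/D\ge1-c^{-2}$. Hence $C+\ell h/2$ increases by at most
$$\frac{\ell(2+z_0)}2=\frac{2+z_0}{2(1+z_0)(D-1)}\,G^+\le\frac{3c^2-1}{2(2c^2-1)(c^2-1)}\,G^+=\frac{\rho}{1-\rho}\,G^+ .$$
Thus $C\le\rho G/(1-\rho)$. The stopping rule gives $G\le(1-\rho)\ln n+O(\ell)\le\ln n$.

Each attracting step adds at least $\ell(c^2-1)$ to $G$, so a path has at most $\ell/(c^2-1)$ of them. Since $h\ge0$, it has no more repelling steps than attracting ones. ∎

The second lemma gives three estimates. They ensure that targets are found, that repetitions are rare, and that terminal lists are short.

**Lemma 3.2.** *Fix a shell query. In one tree, the lists $\Lambda$ that it reaches are disjoint, and their counters satisfy*
$$\mathbb E\sum_{\Lambda\ni x}e^{C_\Lambda}\ \ge\ \tfrac12n^{-\eta/2}\qquad\text{for every target }x, \tag{2}$$
$$\mathbb E\sum_{\Lambda\ni x}e^{C_\Lambda-\ell h_\Lambda(1-s_x)}\ \le\ n^{\eta/4}\qquad\text{for every }x\in P, \tag{3}$$
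$$\mathbb E\sum_{\Lambda}|\Lambda|\,e^{C_\Lambda+G_\Lambda}\ \le\ n^{1+\eta/4}. \tag{4}$$

The appendix proves this lemma and deduces Theorem 3.1.

### 3.4 LARGE APPROXIMATION FACTORS

When $c\ge3$, any point $p$ within distance 1 of $q$ satisfies
$$\mathrm{Ball}(q,1)\subseteq\mathrm{Ball}(p,2)\subseteq\mathrm{Ball}(q,c).$$
Stored neighbor lists of random lengths can then replace the repelling steps.

**Theorem 3.2.** *For every $c\ge3$, the exponent $1/(2c^2-1)$ is attainable.*

See the appendix for the proof. Even for finding one neighbor, this exponent is optimal in the data-dependent hashing model of Andoni and Razenshteyn (2016).

### 3.5 TOP ELEMENTS AND SAMPLING

**Theorem 3.3.** *Fix $\Delta\in(0,2)$ and $\eta>0$. For unit vectors, there is a structure of size $O(dn^{2-\Delta/2})$ that, given $q$ and $k$, returns an approximate top $k$ with gap $\Delta$ in expected time*
$$O\big(d(n^{1-\Delta/2}+kn^\eta)\big).$$
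*Its failure probability is $\exp(-n^{\Omega(1)})$.*

*Proof.* Since $\rho^\star$ is continuous and $\rho^\star(c)<c^{-2}$, we can choose $c>1$ with $\rho^\star(c)<1-\Delta/2<c^{-2}$. Choose $\zeta>0$ with $4(1-c^{-2})+\zeta<2\Delta$. Build enumerators for the radii $r_i^2=i\zeta$, $1\le i\le\lceil4/\zeta\rceil$, using a small enough $\eta$.

Run them in order, pool their outputs, and stop at $k$ distinct points. Each enumerator makes at most $k$ outputs, which gives the time bound.

Suppose none fails and we stop in round $i$. Omitted points have squared distance at least $r_i^2-\zeta$. Selected points have squared distance at most $\min\{4,c^2r_i^2\}$. The difference is at most $4(1-c^{-2})+\zeta<2\Delta$. Now use $\langle q,x\rangle=1-\|q-x\|^2/2$. ∎

Given such a set, the lazy Gumbel sampler of Mussmann et al. (2017) draws an exact sample after inspecting at most $ne^{\beta\Delta}/k$ further states in expectation. Balancing $k$ gives total expected time $O\big(d(n^{1-\Delta/2}+n^\eta\sqrt{ne^{\beta\Delta}})\big)$, retrieval included.

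## 4 LOWER BOUND

We now show that dependence on the data is needed. We use the list-of-points model of Andoni et al. (2017), which covers LSH with a fixed probing sequence, asymmetric hashing, and filters.

**Definition 4.1.** A *list structure* is a finite, possibly random, family of pairs of measurable sets $(A_i,Q_i)$, drawn independently of the data and the query. List $i$ stores $P\cap A_i$, and a query reads all lists with $q\in Q_i$. The space is $\sum_i|P\cap A_i|$, and the time is $\sum_{i:\,q\in Q_i}(1+|P\cap A_i|)$.

The family may be tuned to $n$, $k$, and the input distribution, which is as follows. Fix $0<\alpha\le1/4$, $2\le k\le n/2$ and $d=\lceil\ln^2n\rceil$. Draw a standard Gaussian $q$. Each data point is $zq+\sqrt{1-z^2}\,N$ with its own independent standard Gaussian $N$, where

- $z=2\alpha$ for $k-1$ points,
- $z=\alpha$ for one *marked* point,
- $z=0$ for the other $n-k$ points.

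Normalize all vectors. With probability $1-n^{-\omega(1)}$, every inner product with $q$ is within $o(1)$ of its value of $z$. For fixed $\Delta<\alpha$, every approximate top $k$ with gap $\Delta$ then contains the marked point.

**Theorem 4.1.** *Put $\chi=2\alpha^2/(1-2\alpha)$. Suppose a list structure has expected space $\mathsf S$ and expected time $\mathsf T$ on this distribution, and reads the marked point with probability at least $1/3$. Then*
$$\mathsf T\ \ge\ \tfrac1{16}\sqrt{nk}\;\mathsf S^{-\chi}.$$

The proof is given in the appendix.

Suppose list structures of size at most $n^2$ achieve time $O(n^\eta(n^\rho+k))$ for every $\eta>0$, where $0<\rho<1$. Taking $k=\lceil n^\rho\rceil$ in Theorem 4.1 gives
$$\rho\ \ge\ 1-\frac{8\alpha^2}{1-2\alpha}. \tag{5}$$

For top-$k$ retrieval, let $\alpha$ decrease to $\Delta$. When $\Delta\le0.05$, the bound (5) exceeds the exponent $1-\Delta/2$ of Theorem 3.3.

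For range reporting, take $\alpha>1-c^{-2}$ and a radius with $2(1-\alpha)<r^2<2/c^2$. With high probability the marked point is within distance $r$, and exactly $k$ points are within $cr$. Letting $\alpha$ decrease to $1-c^{-2}$ gives $\rho\ge1-O((c-1)^2)$. In particular, $\rho>1/c^2$ whenever $c^2<10/9$.

## 5 RELATED WORK

The closest work is on output-sensitive range reporting. Besides their bound $O(t(n/t)^\rho)$, Ahle et al. (2017) use multi-probing to approach $O(n^\rho+t)$ for certain hash families. Aumüller et al. (2018) obtain additive time from hash families whose collision probability is nearly flat on near pairs. Theorem 3.1 shows that more space does improve the exponent. Theorem 4.1 limits how far data-independent families can take it.

Several of our tools are borrowed. Removing dense caps and recentering come from Andoni and Razenshteyn (2015). Hashing a negated query to favor distant points appears in Aumüller et al. (2018). Giving longer neighbor lists to a sparser random sample is familiar from geometric range reporting (Chan, 2000). What we add is the choice of sign at each core, and the accounting in Lemmas 3.1 and 3.2.

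Our lower bound compares three correlations, as Chakrabarti and Regev (2012) do for the Gap-Hamming problem. Lemma 7.2 is a multiplicative analogue of their Gaussian correlation inequality. We prove it by the stochastic control method for Gaussian inequalities (see Lehec, 2013).

Zharkov et al. (2026) study how many items must be retrieved from an exact search oracle to estimate a softmax average. Our results concern the time spent on the retrieval itself.

## 6 CONCLUSION

The additive retrieval bound behind sublinear log-linear inference can be achieved up to a factor $n^\eta$, with an exponent better than that of classical LSH. For small gaps, data-independent lists cannot achieve it.

Two questions remain open. We have not removed the factor $n^\eta$ on the output size. For $1<c<3$, we do not know whether the exponent can be lowered from $\rho^\star(c)$ to $1/(2c^2-1)$.

## 7 APPENDIX

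### 7.1 BACKGROUND LEMMAS

**Proof of Lemma 2.1.** Put $a=\sqrt{2\mu}$ and $T=\lceil e^\mu\rceil$. Let $N_1,N_2$ be standard normals with correlation $z$, and let $J=\Pr[N_1\ge a,\,N_2\ge a]$. A given $g_i$ accepts at least one of $u,v$ with probability at most $e^{-\mu}$. So the collision probability is at most $TJ$ and at least $TJ(1-e^{-\mu})^T\ge e^{-4}TJ$.

We have $J\le\Pr[N_1+N_2\ge2a]\le e^{-2\mu/(1+z)}$. The sum and difference of $N_1,N_2$ are independent, so for $z\ge0$,
$$J\ge\Pr[N_1+N_2\ge2a+1]\cdot\Pr[|N_1-N_2|\le1]\ge e^{-2\mu/(1+z)-O(\sqrt\mu)}.$$
Finally, $2/(1+z)-1=\psi(z)$. ∎

**Proof of Lemma 2.2.** Translate so that $o=0$. The first piece consists of the points with $\|x\|^2\le R^2-\gamma^4/B^2$. All other points have norm at least $R-\gamma$.

Put $\tau'=\gamma^2\tau/B^2$. As long as some remaining point $u$ has $\langle x,u\rangle\ge\gamma^2$ for more than a $\tau'$ fraction of the remaining points $x$, remove those $x$ as a piece. They satisfy
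$$\|x-\gamma^2u/B^2\|^2\le R^2-2\gamma^4/B^2+\gamma^4/B^2 .$$
There are at most $1+\ln n/\tau'$ removals. What remains is the core.

For a unit vector $e$, let $E=\{x\in A^\circ:\langle x,e\rangle>2\gamma\}$. Since no further removal is possible,
$$4\gamma^2|E|^2\le\Big\|\sum_{x\in E}x\Big\|^2\le|E|\big(\gamma^2|E|+B^2\tau'|A^\circ|\big).$$
Hence $|E|\le\tau|A^\circ|/3$. The same holds for $-e$. ∎

### 7.2 ONE TREE

Consider a node at which the query's label $U$ is feasible. Then $R,U\le B+2$. Squaring the feasibility conditions gives
$$|D-1|\le2RU+3\gamma. \tag{6}$$
For a core point $x$, write $X=x-o$ and $Y=q-o$. Since $\|X\|\in[R-\gamma,R]$ and $\|Y\|\in[U-\gamma,U]$,
$$2\langle X,Y\rangle=D-s_x+O(\gamma). \tag{7}$$
Call $x$ *typical* if $|\langle X,Y\rangle|\le2\gamma\|Y\|$. By Lemma 2.2, all but a $\tau$ fraction of the core is typical. By (7), typical points satisfy
$$|s_x-D|=O(\gamma)\le\sigma. \tag{8}$$

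If the label attracts or repels, then $|D-1|\ge\sigma$, and (6) gives $2RU\ge\sigma/2$. So $R$, $U$ and $z_0$ are bounded below by positive constants independent of $\gamma$. In particular, the normalizations in the algorithms are well defined, and $\mu=\Theta(\ell)$.

**Lemma 7.1.** *At an attracting or repelling step, let $\pi_x$ be the probability that the core point $x$ enters the child visited by the query. Then:*

1. *Every core point has $\pi_x\le\exp\big(-C^++\varepsilon\ell(1-s_x)+O(\gamma\ell)\big)$.*
2. *Every target in the core has $\pi_x\ge\exp\big(-C^+-O(\gamma\ell)\big)$.*
3. *$\sum_{x\in A^\circ}\pi_x\le|A^\circ|\exp\big(-C^+-G^++O(\gamma\ell)\big)$.*

*Proof.* Put $z_x=\varepsilon\langle X,Y\rangle/(\|X\|\|Y\|)$. Equation (7) gives $2RUz_x=\varepsilon(D-s_x)+O(\gamma)$, and (6) gives $2RUz_0=\varepsilon(D-1)+O(\gamma)$. Therefore
$$2RU(z_x-z_0)=\varepsilon(1-s_x)+O(\gamma). \tag{9}$$
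The choice of $\mu$ gives $\mu\psi(z_0)=C^+$ and $\mu\psi'(z_0)=-2\ell RU$. Since $\psi$ is convex,
$$\mu\psi(z_x)\ge C^+-2\ell RU(z_x-z_0).$$
Together with (9) and Lemma 2.1, this proves part 1.

For a target, (9) gives $z_x=z_0+O(\gamma)\ge0$. The function $\psi$ is 2-Lipschitz on $[0,1]$, and $\sqrt\mu\le\gamma\ell$ for large $n$. So the lower bound in Lemma 2.1 proves part 2.

A typical point has $z_x=O(\gamma)$, and hence $\pi_x\le e^{-\mu+O(\gamma\ell)}$. The other points form a fraction at most $\tau\le e^{-\mu}$ of the core. Part 3 follows because
$$\mu-C^+=\ell(1+z_0)\cdot2RUz_0\ge G^+-O(\gamma\ell). \qquad∎$$

**Proof of Lemma 3.2.** The query uses one label at each node, so the lists it reaches are disjoint.

Consider the coarse hash first. One coordinate separates a pair at distance at most 1 with probability at most $1/w$. It joins a pair at distance more than $B$ with probability at most $w/B=1/3$. So some bucket is discarded with probability at most $1/n$. A target collides with the query with probability at least $n^{-8/w}=n^{-\eta/4}$. It therefore shares a retained bucket with the query with probability at least $\frac12n^{-\eta/4}$.

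Give a set $A$ with counters $(h,C,G)$ the three weights
$$W_1=\mathbf 1_{x\in A}\,e^{C},\qquad W_2=\mathbf 1_{x\in A}\,e^{C-\ell h(1-s_x)},\qquad W_3=|A|\,e^{C+G},$$
where $W_1$ is used only when $x$ is a target.

Partitioning into pieces and a core preserves each total. Abandoning a core whose label is infeasible can only reduce $W_2$ and $W_3$. It leaves $W_1$ unchanged, since that core has no target.

A hashing step replaces the core by the visited child, if there is one. Its hash is independent of everything above it. By Lemma 7.1, the step multiplies $W_1$ by at least $e^{-O(\gamma\ell)}$ in conditional expectation, and $W_2,W_3$ by at most $e^{O(\gamma\ell)}$.

The depth of the tree is at most $L+B^4/\gamma^4$, so we may induct from the bottom. For a visited node below $i$ hashing steps, the expected total weight of the lists reached under it is within a factor $e^{(L-i)O(\gamma\ell)}$ of its own weight. This is a lower bound for $W_1$ and an upper bound for $W_2,W_3$.

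At the root the factor is $n^{O(\gamma)}$, which is at most $n^{\eta/4}$ for small $\gamma$. Including the coarse hash gives (2), (3) and (4). ∎

### 7.3 ENUMERATION

**Theorem 3.1.** *For every $c>1$, the exponent $\rho^\star(c)$ is attainable.*

*Proof.* There are constantly many shell queries, so it suffices to bound the contribution of each.

*Space and navigation.* A path has $O(\ell)$ hashing edges and at most $B^4/\gamma^4$ edges to pieces. A point enters either one piece or at most one child per label. So it occurs in $n^{o(1)}$ nodes of a tree. Each node needs $dn^{o(1)}$ words besides its lists. The total space is $dn^{1+\rho+2\eta+o(1)}$, and preprocessing is polynomial.

At each node, the query visits at most one hashing child and $n^{o(1)}$ pieces. A path has only constantly many edges to pieces, so the query visits $n^{o(1)}$ nodes per tree. Navigation takes time $dn^{\rho+2\eta+o(1)}$.

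*Correctness.* By Lemma 3.1, $n^\eta e^{C}\le m$ at every node. For a target $x$, the events "$x$ is read in tree $i$" are independent. The trees are identically distributed, so by (2) the probabilities of these events sum to
$$\mathbb E\sum_{\Lambda\ni x}\lfloor n^\eta e^{C_\Lambda}\rfloor\ge\tfrac14n^{\eta/2}.$$
Some target is therefore missed with probability at most $n\exp(-n^{\eta/2}/4)$.

*Terminal lists.* These have $e^{G}\ge n^{1-\rho}$. By (4), the expected total length of the terminal lists read in all trees is at most $n^{\eta}\cdot n^{1+\eta/4}/n^{1-\rho}\le n^{\rho+2\eta}$.

*Core lists.* A core list has $D\le c^2$, and either $h=0$ or $D\ge1-\sigma$. Let $x$ be typical in it. By (8), $s_x\le c^2+\sigma$, so $x$ is output the first time it is read. By (8) and Lemma 3.1,
$$\ell h(1-s_x)\le2\sigma\ell h\le\eta\ln n. \tag{10}$$
By (3) and (10), the expected number of trees in which $x$ is read as a typical point of a core list is at most $n^{\eta}\cdot n^{\eta}\cdot n^{\eta/4}$.

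This number is a sum of independent indicators. By Chernoff's bound, it is at most $n^{3\eta}$ for all $x$, except with probability $\exp(-n^{\Omega(1)})$. The exceptional event contributes negligibly to the expected time, since the time is always at most $d\cdot\mathrm{poly}(n)$.

Now run until the $j$-th output or until the algorithm halts. At least half the entries of each completely read core list are typical, and all such entries are among the outputs. So these lists have total length at most $2jn^{3\eta}$.

At most one core list is partly read. If it has fewer than $2j$ entries, it adds fewer than $2j$ reads. The first core list read that has at least $2j$ entries contains at least $j$ typical points. Reading it in random order reaches $j$ of them after at most $2j$ expected reads, and by then there have been $j$ outputs.

Allowing a logarithmic factor for dictionaries, the expected time is $dn^{o(1)}(n^{\rho+2\eta}+jn^{3\eta})$. Rescaling $\eta$ completes the proof. ∎

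### 7.4 LARGE APPROXIMATION FACTORS

**Theorem 3.2.** *For every $c\ge3$, the exponent $1/(2c^2-1)$ is attainable.*

*Proof.* Put $\rho=1/(2c^2-1)$. Build the trees without repelling steps, storing a core list whenever $D\le c^2$. As before, the slack $\sigma$ is absorbed by building them for a slightly smaller $c$. By (1),
$$C^+\le\frac{G^+}{2(c^2-1)}=\frac{\rho}{1-\rho}\,G^+ .$$
So Lemmas 3.1 and 3.2 hold with this $\rho$.

Call a point *near* if it is within distance 1 of the original query. The only part of Section 7.3 that changes is (10). Its conclusion still holds for points that are not near, because they have $s_x>1$ for every shell query. A near point is read at most $m$ times per shell query. The trees therefore incur $O(um)$ additional reads, where $u$ is the number of distinct near points read from them up to the $j$-th output.

Independently of the trees, rank $P$ by a uniformly random permutation. The point of rank $i$ stores its $\min\{n,\lceil n^{1+\rho}/i\rceil\}$ nearest points of $P$, in order of distance. This takes $O(n^{1+\rho}\log n)$ words.

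Whenever the trees produce a near point $p$ of smaller rank than all near points they produced earlier, read the stored list of $p$. Output its new points as long as they are within distance 2 of $p$. They are then within distance $3\le c$ of the query. If the reading meets a point beyond distance 2, or exhausts $P$, halt, since every near point has been output. Otherwise return to the trees.

Fix $j\le n$. The order in which the trees would produce near points is independent of the ranks. So at most $1+\ln n$ stored lists are opened in expectation, and each costs $O(j)$ reads up to the $j$-th output.

Call a point *long* if its rank is at most $n^{1+\rho}/j$. The first long near point produced has the smallest rank so far, and its list has at least $j$ entries. Reading that list either halts the algorithm or brings the output count to $j$.

At least a fraction $\frac12\min\{1,n^\rho/j\}$ of the points are long. Hence $\mathbb Eu\le2(1+j/n^\rho)$, and $m\,\mathbb Eu=O(n^{2\eta}(n^\rho+j))$. We may also halt after $n$ outputs, which covers $j>n$. ∎

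### 7.5 LOWER BOUND

Let $\nu$ be the standard Gaussian measure. For measurable $A,Q\subseteq\mathbb R^d$, let $p_z$ be the probability that a $z$-correlated pair of standard Gaussians lies in $A\times Q$. Thus $p_0=\nu(A)\nu(Q)$.

**Lemma 7.2.** *For $0<\alpha<1/2$ and $\chi=2\alpha^2/(1-2\alpha)$,*
$$p_0\,p_{2\alpha}\ \ge\ p_\alpha^{\,2+2\chi}.$$

*Proof.* We first show that, for $0<\delta<1$ and $\kappa=(1+\delta^2)/(1-\delta^2)$,
$$\sqrt{p_\delta\,p_{-\delta}}\ \ge\ p_0^{\,\kappa}. \tag{11}$$

We use the formula of Boué and Dupuis (1998). For a standard Brownian motion $W$ and bounded measurable $f$,
$$-\ln\mathbb Ee^{-f(W_1)}=\inf_a\ \mathbb E\Big[f\Big(W_1+\int_0^1a_t\,dt\Big)+\frac12\int_0^1\|a_t\|^2dt\Big],$$
where $a$ ranges over square-integrable processes progressively measurable with respect to $W$.

Let $f,g\ge0$ be bounded and measurable. Take drifts $a(W)$ and $b(W')$, each a function of its own Brownian motion. Write $\|a\|_2^2=\mathbb E\int\|a_t\|^2dt$, and put
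$$F=\mathbb Ef\Big(W_1+\int a\Big)+\mathbb Eg\Big(W_1'+\int b\Big)\ \ge 0.$$
Couple $W,W'$ with correlation $z\in\{\delta,-\delta\}$, and put $I_z=\mathbb E_z\int\langle a_t,b_t\rangle dt$. The quantities $F$, $\|a\|_2$ and $\|b\|_2$ do not depend on $z$. Applying the formula in $\mathbb R^{2d}$, after a linear change of variables, gives
$$-\ln\mathbb E_ze^{-f(W_1)-g(W_1')}\le F+\frac{\|a\|_2^2+\|b\|_2^2-2zI_z}{2(1-\delta^2)}. \tag{12}$$

Expanding $a,b$ in Wiener chaoses gives $I_z=\sum_{i\ge0}z^i\langle a^{(i)},b^{(i)}\rangle$. The even terms cancel in $I_\delta-I_{-\delta}$, so
$$|I_\delta-I_{-\delta}|\le2\delta\|a\|_2\|b\|_2\le\delta\big(\|a\|_2^2+\|b\|_2^2\big).$$
The average over both signs of the right side of (12) is therefore at most
$$\kappa\Big(F+\tfrac12\|a\|_2^2+\tfrac12\|b\|_2^2\Big).$$
Its infimum over $a,b$ is $-\kappa\ln\big(\mathbb Ee^{-f}\,\mathbb Ee^{-g}\big)$. Taking $f=M\mathbf 1_{A^c}$ and $g=M\mathbf 1_{Q^c}$ with $M\to\infty$ proves (11).

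Now take $\delta=\alpha/(1-\alpha)$, so that $\kappa=1+\chi$. Consider the pair
$$\big(\sqrt\alpha\,Z+\sqrt{1-\alpha}\,N,\ \ \sqrt\alpha\,Z+\sqrt{1-\alpha}\,N'\big),$$
where $Z,N,N'$ are standard Gaussians and $Z$ is independent of $(N,N')$. When $N,N'$ have correlation $-\delta$, $0$ or $\delta$, the pair has correlation $0$, $\alpha$ or $2\alpha$.

Let $v_-(Z),v_0(Z),v_+(Z)$ be the corresponding conditional probabilities of $A\times Q$. By Cauchy–Schwarz, then (11) for each fixed $Z$, then Jensen's inequality,
$$\sqrt{p_0p_{2\alpha}}\ \ge\ \mathbb E\sqrt{v_-v_+}\ \ge\ \mathbb E\,v_0^{\kappa}\ \ge\ p_\alpha^{\kappa}. \qquad∎$$

**Proof of Theorem 4.1.** Replace subsets of the sphere by their cones, so that we can work with the unnormalized Gaussians. Each data point has marginal law $\nu$. With expectations over the random family, the hypotheses give
$$\mathbb E\sum_ip_\alpha(i)\ge\frac13,\qquad \mathbb E\sum_in\,\nu(A_i)=\mathsf S,$$
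$$\mathbb E\sum_i\Big[\nu(Q_i)+\frac n2\,p_0(i)+\frac k2\,p_{2\alpha}(i)\Big]\le\mathsf T .$$
Divide the last two relations by $\mathsf S$ and $\mathsf T$ and add them. The total is at most 2. So some pair $(A,Q)$ with $p=p_\alpha>0$ contributes at most $6p$ to it. For this pair,
$$\nu(A)\le\frac{6p\mathsf S}n,\qquad\nu(Q)\le6p\mathsf T,\qquad p_0\le\frac{12p\mathsf T}n,\qquad p_{2\alpha}\le\frac{12p\mathsf T}k .$$
The first two bounds also give $p_0\le(12p\mathsf T/n)(3p\mathsf S)$.

Since $\alpha\le1/4$, we have $\chi\le1/4$. The geometric mean of the two bounds on $p_0$, with weights $1-2\chi$ and $2\chi$, is $(12p\mathsf T/n)(3p\mathsf S)^{2\chi}$. Lemma 7.2 now yields
$$p^{2+2\chi}\ \le\ p_0\,p_{2\alpha}\ \le\ \frac{144\,\mathsf T^2}{nk}\,(3\mathsf S)^{2\chi}\,p^{2+2\chi}.$$
Cancel $p^{2+2\chi}$, take square roots, and use $12\cdot3^{1/4}<16$. ∎
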